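\documentclass[11pt]{amsart}

\usepackage[hyperindex,breaklinks]{hyperref}
\usepackage[totalwidth=450pt,totalheight=630pt,centering]{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[sort&compress]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{remarks}[1][Remarks.]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Uniform}{\mathrm{U}}

\begin{document}

\title[The normal bound for maximal probabilities]{The normal bound for
maximal probabilities of convolutions of unequal discrete uniform
distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A convolution of uniform distributions on integer intervals of lengths
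$\ell_1\ge\ldots\ge\ell_n\ge2$, with $n\ge3$ and variance $\sigma^2$, is shown
to have maximal probability below $1/\sqrt{2\pi\sigma^2}$ if the first two
factors carry less than $133/134$ of the variance, or if $\ell_3>\ell_1/9$.
Both thresholds are optimal. For convolution powers other than the second and
the fourth, we sharpen this bound by the optimal second order term.
\end{abstract}

\maketitle

For $\ell\in\N:=\{1,2,\ldots\}$, write $\Uniform_\ell$ for the uniform
distribution on $\{0,\ldots,\ell-1\}$. Given integers
$\ell_1\ge\ldots\ge\ell_n\ge2$, called lengths, we put
\[
 c\,=\,c(\ell_1,\ldots,\ell_n)\,:=\,\max_{k\in\Z}\,
 (\Uniform_{\ell_1}*\cdots*\Uniform_{\ell_n})(\{k\})
\]
and
\[
 v_j\,:=\,\ell_j^2-1,\qquad V\,:=\,\sum_{j=1}^n v_j,\qquad
 W\,:=\,\sum_{j=3}^n v_j .
\]
The convolution has variance $V/12$. Thus the inequality
\begin{equation}\label{Normal}
 c\,<\,\sqrt{\frac{6}{\pi V}}
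\end{equation}
says that $c$ stays below the maximum of the approximating normal density. If
all lengths equal $\ell$, we write $c_{\ell,n}$ for $c$. In this case
\citet{MR08} showed that \eqref{Normal} fails precisely when $n=2$ and
$\ell\ge5$. Our main result is that, for arbitrary lengths, a failure can occur
only very near to this exception, and we determine how near.

\begin{theorem}\label{T1}
Let $n\ge2$ and let $\ell_1\ge\ldots\ge\ell_n\ge2$ be integers. Each of the
following conditions implies \eqref{Normal}:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $W>V/134$;
\item $n\ge3$ and $\ell_3>\ell_1/9$;
\item $\ell_2\le0.94\,\ell_1$.
\end{enumerate}
The thresholds in \textup{(i)} and \textup{(ii)} are optimal: \eqref{Normal} is
false for the lengths $(20,20,2,2)$, where $W=V/134$, and for $(27,27,3)$,
where $\ell_3=\ell_1/9$.
\end{theorem}

For equal lengths, the same tools yield a smaller bound.

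\begin{theorem}\label{T2}
Let $\ell,n\in\N$ with $\ell\ge2$. Then
\begin{equation}\label{Second}
 c_{\ell,n}\,<\,
 \sqrt{\frac{6}{\pi\big((\ell^2-1)\,n+\frac3{10}(\ell^2+1)\big)}}
\end{equation}
if and only if $\ell=2$ or $n\notin\{2,4\}$.
\end{theorem}

\begin{remarks}
\begin{enumerate}[label=\textbf{(\alph*)},ref=(\alph*),wide]

\item The fourth cumulant of $\Uniform_\ell$ is $-(\ell^4-1)/120$. So the local
Edgeworth expansion, see \citet[Chapter VII, Theorem 13]{Pet75} or, for the
present distributions, \citet[Section 5.3]{BM26}, gives
\[
 c_{\ell,n}\,=\,\sqrt{\frac6{\pi(\ell^2-1)n}}\,
 \Big(1-\frac{3\,(\ell^2+1)}{20\,(\ell^2-1)\,n}+o\Big(\frac1n\Big)\Big)
\]
for fixed $\ell$ and even $n\to\infty$. Hence the constant $6/\pi$ in
\eqref{Normal} cannot be lowered. Also, for no $\ell$ can the term
$\frac3{10}(\ell^2+1)$ in \eqref{Second} be enlarged, even if finitely many $n$
are discarded. For $\ell=2$ and $n=2k$, inequality \eqref{Second} is the
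refinement $\binom{2k}k4^{-k}<(\pi(k+\frac14))^{-1/2}$ of Wallis' inequality
due to \citet{Kaz56}.

\item The closest earlier result for unequal lengths known to us is that of
\citet{MeR23}. Their Theorem 1.7 on $L^p$ norms of Dirichlet kernels leads to
$c<\sqrt{2/V}$ for all lengths. Without further assumptions the constant $2$ is
optimal, as $c(\ell,\ell)=1/\ell$ shows. Theorem \ref{T1} replaces it by
$6/\pi$ as soon as the factors after the first two contribute three quarters of
one percent of the variance.

\item Conditions (i)--(iii) are only sufficient, and the number $0.94$ is not
claimed to be optimal. If none of them applies, \eqref{Normal} can be tested
with the exact formula \eqref{Exact} below.

\item Let $Y_1,\ldots,Y_n$ be independent and integer-valued with
$\max_k\PP(Y_j=k)\le1/\ell_j$. Then $\max_k\PP(Y_1+\ldots+Y_n=k)\le c$. This is
due to \citet{Lev98} if each $Y_j$ is uniform on some set of size $\ell_j$, and
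it follows in general by passing to extreme points, see \citet{MMX17}. So the
upper bounds of both theorems hold for all such sums, under the same conditions
on the $\ell_j$. For an asymptotic comparison allowing arbitrary bounds on the
atoms, see \citet{Kur26}.

\item Let $w_1\ge\ldots\ge w_n>0$ with $n\ge3$ and $\sum w_j^2=1$. Taking
$\ell_j=\lceil Nw_j\rceil$ with $N\to\infty$ in Theorem \ref{T1} shows that the
central section of the unit cube orthogonal to $w$ has volume at most
$\sqrt{6/\pi}$ if $w_1^2+w_2^2<133/134$ or $w_3>w_1/9$. We do not claim that
the thresholds remain optimal here. Under the stronger assumption $w_1\le2/3$,
this bound follows from \citet[Proposition 7]{KK19}. The maximum over all $w$
is $\sqrt2$ by \citet{Bal86}, and \citet{CNT22} proved that nearly maximal
sections need two nearly equal dominant coordinates.

\item The proof of Theorem \ref{T1} has three cases. In the first we separate
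the factors of the characteristic function as in \citet{Bal86}, and we split
the resulting integrals at the first zero as in \citet{MR08}. In the second,
one length is too large for this, and we exploit a change of sign. In the
third, two lengths dominate, and the problem becomes one of bounding a first
absolute moment from below. For this we carry over to the lattice a comparison
argument that \citet{LO95} used for continuous uniform variables.
\end{enumerate}
\end{remarks}
\medskip

The proofs rest on three lemmas. Let $X_1,\ldots,X_n$ be independent, with
$X_j+(\ell_j-1)/2$ distributed according to $\Uniform_{\ell_j}$. We shall use
Wintner's theorem that convolution preserves symmetric unimodality, both for
Lebesgue densities and for densities on $\Z$ or $\frac12+\Z$, see
\citet{DJD88}. It shows in particular that $c$ is attained at the center of the
support. With
\[
 D_\ell(t)\,:=\,\frac{\sin(\ell t)}{\ell\sin t}
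\]
and with $\alpha\in\{0,1\}$ the parity of $\sum(\ell_j-1)$, Fourier inversion
therefore gives
\begin{equation}\label{Fourier}
 c\,=\,\frac2\pi\int_0^{\pi/2}\cos(\alpha t)\prod_{j=1}^nD_{\ell_j}(t)\,\dd t .
\end{equation}

\begin{lemma}\label{L1}
Let $n\ge1$ and $p_1,\ldots,p_n>0$. Put $A:=\sum p_j(\ell_j^2-1)$,
$B:=\sum p_j(\ell_j^4-1)$, and $F:=\prod D_{\ell_j}^{p_j}$ on
$[0,\pi/\ell_1]$. Then $F(t)\le\ee^{-At^2/6}$ and
\[
 \frac2\pi\int_0^{\pi/\ell_1}F(t)\,\dd t\,<\,
 \sqrt{\frac6{\pi\big(A+\frac3{10}B/A\big)}} .
\]
\end{lemma}

\begin{proof}
For $0\le t<\pi/\ell_1$, Euler's product for the sine yields
$-\log F(t)=\sum_{k\ge1}\sigma_kt^{2k}/k$ with
\[
 \sigma_k\,:=\,\sum_{j=1}^np_j\sum_{i\in\N\setminus\ell_j\N}
 \Big(\frac{\ell_j}{i\pi}\Big)^{2k}
 \,=\,\frac{\zeta(2k)}{\pi^{2k}}\sum_{j=1}^np_j(\ell_j^{2k}-1).
\]
Here $\sigma_1=A/6$, which proves the first claim, and $\sigma_2=B/90$. Put
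$\rho:=\sigma_2/\sigma_1$ and $z:=\sigma_1/\rho$. The first expression for
$\sigma_k$ shows that $\rho\le(\ell_1/\pi)^2$ and, by the Cauchy--Schwarz
inequality, that $\sigma_{k+1}/\sigma_k$ increases with $k$. Hence
$\sigma_k\ge z\rho^k$ for all $k$, and so
\begin{equation}\label{Pointwise}
 F(t)\,\le\,(1-\rho t^2)^z\exp\big(-\tfrac13(\sigma_3-z\rho^3)\,t^6\big)
 \,\le\,(1-\rho t^2)^z .
\end{equation}
Further,
\begin{equation}\label{Beta}
 \frac2\pi\int_0^{1/\sqrt\rho}(1-\rho t^2)^z\,\dd t
 \,=\,\frac{\Gamma(z+1)}{\sqrt{\pi\rho}\;\Gamma(z+\frac32)}
 \,<\,\frac1{\sqrt{\pi\rho\,(z+\frac34)}},
\end{equation}
and the last expression is the claimed bound. The inequality in \eqref{Beta} is
classical, see \citet{Wat59}. Indeed,
$g(z):=(z+\frac34)\Gamma(z+1)^2/\Gamma(z+\frac32)^2$ tends to $1$ as
$z\to\infty$, and $g(z)<g(z+1)$ because
$(z+\frac74)(z+1)^2-(z+\frac34)(z+\frac32)^2=\frac1{16}$.
\end{proof}

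\begin{lemma}\label{L2}
For an integer $\ell\ge2$, let
$T_\ell(p):=\frac{2\ell}\pi\int_{\pi/\ell}^{\pi/2}|D_\ell(t)|^p\,\dd t$. Then
\[
 T_\ell(p)\,\le\,\frac{3^{2-p}}{\pi^2}\quad(p\ge2),\qquad\qquad
 T_\ell(p)\,\le\,0.6\,\frac{3^{4-p}}{\pi^4}\quad(p\ge4).
\]
\end{lemma}

\begin{proof}
We may assume $\ell\ge3$. On $[\pi/\ell,\pi/2]$ we have $|D_\ell|\le1/3$. For
$\ell\ge6$ this follows from $\ell\sin(\pi/\ell)\ge3$. For $\ell=3,4,5$, the
function $D_\ell$ equals $(4y^2-1)/3$, $y(2y^2-1)$, $(16y^4-12y^2+1)/5$ with
$y=\cos t$, and its maximal modulus on the interval is $1/3$, $\sqrt{2/27}$,
$1/4$, respectively. So it suffices to prove the first bound for $p=2$ and the
second for $p=4$.

By symmetry, $T_\ell(p)=\frac\ell\pi\int_{\pi/\ell}^{\pi-\pi/\ell}|D_\ell|^p$.
On each interval $[k\pi/\ell,(k+1)\pi/\ell]$ with $1\le k\le\ell-2$, the
function $|\sin(\ell t)|^p$ is symmetric and unimodal, while $\sin^{-p}t$ is
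convex. By Chebyshev's integral inequality, in the form of
\citet[Lemma 1]{MR08}, the mean of the product of two such functions is at most
the product of their means. The mean of $|\sin(\ell t)|^p$ is $1/2$ for $p=2$
and $3/8$ for $p=4$. With $x:=\pi/\ell$ and $y:=x\cot x\in[0,1-x^2/3]$, we
obtain $T_\ell(2)\le y/\pi^2\le1/\pi^2$ and
\[
 4\pi^4\,T_\ell(4)\,\le\,x^3(3\cot x+\cot^3x)\,=\,3x^2y+y^3
 \,\le\,9y(1-y)+y^3\,<\,2.4 ,
\]
the last polynomial being maximal on $[0,1]$ at $3-\sqrt6$.
\end{proof}

\begin{lemma}\label{L3}
Let $n\ge3$, $R:=X_3+\ldots+X_n$, $\delta\in\{0,\frac12,1,\frac32,\ldots\}$,
and $m:=\E\max\{|R|,\delta\}$. Unless $W=6$ and $\delta=0$, we have
\[
 m^2\,\ge\,\frac{3W}{64}+\frac12\Big(\delta^2-\frac14\Big)_+ .
\]
\end{lemma}

\begin{proof}
All summands occurring below are independent, and $\xi,\xi'$ are uniform on the
real interval $[-\frac12,\frac12]$. Suppose that $Y$ and $Z$ have symmetric
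unimodal Lebesgue densities and finite variances, with $\E Z^2=h^2/12$. Then
\begin{equation}\label{Replace}
 \E|Y+h\xi|\,\ge\,\E|Y+Z| .
\end{equation}
To see this, note that $\psi(x):=\E|Y+\sqrt x\,|$ is concave, as its derivative
$\PP(|Y|\le\sqrt x)/(2\sqrt x)$ decreases. By Khinchin's representation, $Z$ is
distributed as $\lambda\xi$, with $\lambda$ independent of $\xi$ and
$\E\lambda^2=h^2$. Jensen's inequality gives
$\E\psi(\lambda^2\xi^2)\le\E\psi(h^2\xi^2)$, which is \eqref{Replace}.

Let first $\delta=0$, and consider $R+\xi+\xi'$. The sum $X_j+\xi$ is
distributed as $\ell_j\xi$. For $j=3,\ldots,n$ in turn, we use \eqref{Replace}
to replace it by $N_j+\xi$, where $N_j$ is centered normal with the variance of
$X_j$. This is allowed since the remaining summands include $\xi'$, so that
their sum has a symmetric unimodal Lebesgue density by the two versions of
Wintner's theorem. Finally we replace $\xi$ and $\xi'$ by normal variables as
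well. Thus
\[
 \E|R+\xi+\xi'|\,\ge\,\sqrt{\frac{W+2}{6\pi}}
 \,\ge\,\sqrt{\Big(\frac3{64}+\frac1{162}\Big)(W+2)}
 \,\ge\,\frac{\sqrt{3W}}8+\frac19 ,
\]
by $\pi<864/275$ and the Cauchy--Schwarz inequality. On the other hand,
\[
 \E|R+\xi+\xi'|\,=\,\E|R|+\tfrac13\,\E(1-|R|)_+^3 .
\]
If $R$ has values in $\frac12+\Z$, the last term is at most $1/24$. Otherwise
it equals $\PP(R=0)/3$. This is at most $1/9$ if $\ell_3\ge3$, and also if $R$
consists of six or more summands of length $2$. Two cases remain. For four
summands of length $2$, we have $\E|R|=3/4=\sqrt{3W}/8$. Two summands of length
$2$ form the excluded case $W=6$.

Now let $\delta\ge\frac12$ and $\eta:=\frac12(\delta^2-\frac14)$. Let $Z_k$
have the centered version of $\Uniform_k$ as its law, for $k\in\N$. By
symmetry, $m_k:=\E\max\{|Z_k|,\delta\}=\E|Z_k-\delta|$. If $\delta\le k/2$,
then the identity $\E|x+\xi|=|x|+(\frac12-|x|)_+^2$ yields
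\[
 m_k\,\ge\,\E|k\xi-\delta|-\frac1{4k}\,=\,\frac k4+\frac{2\eta}k ,
\]
and if $\delta>k/2$, then $m_k=\delta$. Either way,
$m_k^2\ge(k/4)^2+\eta\ge(\E|Z_k|)^2+\eta$. The law of $R$ is a mixture of the
laws of the $Z_k$, and $x\mapsto\sqrt{x^2+\eta}$ is convex. Hence
$m^2\ge(\E|R|)^2+\eta$, and the claim follows for $W\ne6$. For $W=6$ it is
immediate, since then $m=3/4$ for $\delta=1/2$, and $m=\delta$ for
$\delta\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Write $a:=\ell_1$, $b:=\ell_2$, $s:=(a+b)/2$, and $\delta:=(a-b)/2$. If $n=2$,
only (iii) can hold, and it gives $c^2V=V/a^2<1+0.94^2<6/\pi$. So let $n\ge3$,
and define $R$ and $m$ as in Lemma \ref{L3}.

For $x\in s+\Z$, the probability $\PP(X_1+X_2=x)$ equals
\[
 f(x)\,:=\,\frac{(s-|x|)_+-(\delta-|x|)_+}{ab},
\]
and $f$ is affine between neighbouring points of $s+\Z$. Hence
$x\mapsto\E f(x-R)$ interpolates the point probabilities of $X_1+\ldots+X_n$
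linearly. By symmetry and unimodality its value at zero is $c$, that is,
\begin{equation}\label{Exact}
 c\,=\,\frac{s-m+\E(|R|-s)_+}{s^2-\delta^2}.
\end{equation}
This gives the following values, to be compared with $6/\pi=1.90985\ldots$
\begin{equation}\label{Table}
\begin{array}{c|cccc}
 \text{lengths}&(19,19,2,2)&(20,20,2,2)&(26,26,3)&(27,27,3)\\ \hline
 c&37/722&39/800&19/507&79/2187\\
 V&726&804&1358&1464\\
 c^2V&1.9066\ldots&1.9107\ldots&1.9071\ldots&1.9102\ldots
\end{array}
\end{equation}
In particular, the last assertion of the theorem holds.

From now on we assume that \eqref{Normal} fails, and we show that (i)--(iii)
are all false. Since $c\le1/a$, our assumption implies
\begin{equation}\label{NotDominant}
 V\,>\,1.9\,a^2 .
\end{equation}
We distinguish three cases, of which the first two will turn out to be
impossible. In these we use
\begin{equation}\label{Chord}
 (1+0.3\,q)^{-1/2}\,\le\,1-0.139\,q\qquad\quad(0\le q\le\tfrac13),
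\end{equation}
which by convexity needs to be checked at the endpoints only.

\smallskip
\emph{Case 1: $v_1\le V/3$.} Put $p_j:=V/v_j\ge3$, so that $\sum1/p_j=1$.
Lemma \ref{L1} for a single factor and Lemma \ref{L2} give
\[
 \sqrt{\frac{\pi V}6}\;\frac2\pi\int_0^{\pi/2}|D_{\ell_j}|^{p_j}
 \,<\,\Big(1+\frac{0.3}{p_j}\Big)^{-1/2}
 +\sqrt{\frac{\pi p_j}6}\,\frac{3^{2-p_j}}{\pi^2}
 \,\le\,1-\frac{0.139}{p_j}+\frac{0.128}{p_j}\,<\,1 ,
\]
since $p^{3/2}3^{-p}$ decreases for $p\ge3$. By the inequality of the weighted
arithmetic and geometric means,
$\prod|D_{\ell_j}|\le\sum|D_{\ell_j}|^{p_j}/p_j$. So \eqref{Fourier} yields
\eqref{Normal}, a contradiction.

\smallskip
\emph{Case 2: $v_1>V/3$ and $W\ge v_2$.} Put
\[
 \theta:=\frac{v_1}V,\qquad V':=V-v_1,\qquad
 \theta_j:=\frac{v_j}{V'}\quad(j\ge2),\qquad r:=\sum_{j=2}^n\theta_j^2 .
\]
Then $\theta_j\le\frac12$, hence $r\le\frac12$, and $\frac13<\theta<\frac23$ by
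\eqref{NotDominant}. Let $t_0:=\min\{2\pi/a,\pi/b\}$. On $[\pi/a,t_0]$, the
factor $D_a$ in \eqref{Fourier} is $\le0$ and all other factors are $\ge0$.
Hence $c\le I_1+I_2$, where $I_1$ and $I_2$ denote the contributions of
$[0,\pi/a]$ and $[t_0,\pi/2]$ to \eqref{Fourier}.

In Lemma \ref{L1} with all exponents equal to one, we have $A=V$ and
\[
 B/V^2\,\ge\,\theta^2+(1-\theta)^2r\,\ge\,(1+4r)/9 ,
\]
as the middle term increases for $\theta\ge1/3$. Thus \eqref{Chord} gives
\begin{equation}\label{I1}
 \sqrt{\pi V/6}\;I_1\,<\,1-0.0154\,(1+4r).
\end{equation}

Next let $p_j:=2/\theta_j\ge4$ for $j\ge2$. By the Cauchy--Schwarz inequality,
Lemma \ref{L2}, and the inequality of the means, we have
$I_2^2\le J/(\pi^2a)$ with
\[
 J\,:=\,\frac2\pi\int_{t_0}^{\pi/2}\prod_{j=2}^nD_{\ell_j}^2
 \,\le\,\sum_{j=2}^n\theta_j\,\frac2\pi\int_{t_0}^{\pi/2}|D_{\ell_j}|^{p_j}.
\]
For $t\le\pi/\ell_j$, the last integrand is at most $\exp(-V't^2/3)$ by Lemma
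\ref{L1}. Moreover $\frac23V't_0^2\ge\pi^2$, because $V'>0.9\,a^2$ and
$V'\ge2v_2\ge\frac32b^2$. Using Lemma \ref{L2} for $t\ge\pi/\ell_j$, and again
the monotonicity of $p^{3/2}3^{-p}$, we get
\begin{align*}
 \sqrt{\frac{\pi V'}3}\,J
 &\,\le\,\sqrt{\frac2\pi}\int_\pi^\infty\ee^{-x^2/2}\,\dd x
   +\sum_{j=2}^n\theta_j\sqrt{\frac{\pi p_j}6}\,T_{\ell_j}(p_j)\\
 &\,\le\,\sqrt{\frac2\pi}\,\frac{\ee^{-\pi^2/2}}\pi
   +\sum_{j=2}^n\theta_j\,\frac4{p_j}\sqrt{\frac{2\pi}3}\,\frac{0.6}{\pi^4}\\
 &\,\le\,0.0019+0.018\,r\,\le\,0.002\,(1+4r)^2 ,
\end{align*}
where the last step follows from $(1+4r)^2\ge9r+63/64$. Since
$V/(a\sqrt{V'})\le(\theta(1-\theta))^{-1/2}\le3/\sqrt2$, it follows that
\[
 \frac{\pi V}6\,I_2^2\,\le\,\frac1{6\pi}\sqrt{\frac3\pi}\,\frac3{\sqrt2}
 \cdot0.002\,(1+4r)^2\,<\,\big(0.015\,(1+4r)\big)^2 .
\]
Together with \eqref{I1} this yields \eqref{Normal}, again a contradiction.

\smallskip
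\emph{Case 3: $W<v_2$.} We first show that
\begin{equation}\label{Small}
 m\,<\,0.0265\,s .
\end{equation}
For this we use the function
\[
 G(u)\,:=\,(1-u+u^4)^2\,\big(1+\tfrac{32}3u^2\big)\qquad\quad(0\le u\le\tfrac14).
\]
Its derivative has the sign of the increasing function
$-1+\frac{32}3u(1-2u)+4u^3+\frac{160}3u^5$. So $G$ attains its maximum over any
subinterval at an endpoint. From $G(0.0265)<0.9549<3/\pi$ and $G(\frac14)<0.95$
we conclude that
\begin{equation}\label{G}
 G(u)\,<\,3/\pi\qquad\quad(0.0265\le u\le\tfrac14).
\end{equation}

Suppose that the lengths are $(a,a,2,2)$, the case excluded in Lemma \ref{L3}.
Then $u:=m/s=1/(2a)\le\frac14$, and \eqref{Exact} gives
$c^2V/2=(1-u)^2(1+8u^2)\le G(u)$. So \eqref{Small} follows from \eqref{G}.

For all other lengths, Lemma \ref{L3} states that
\[
 u_0\,:=\,\frac1s\sqrt{\frac{3W}{64}+\frac12\Big(\delta^2-\frac14\Big)_+}
 \,\le\,\frac ms .
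\]
By \eqref{NotDominant}, we have $1.9\,a^2<V<a^2+2b^2$. Hence $a<\frac32b$, that
is, $x:=\delta/s<\frac15$. Also $W/s^2<b^2/s^2=(1-x)^2$, and therefore
$u_0^2\le\frac3{64}(1-x)^2+\frac12x^2\le\frac1{20}$ by convexity. In particular
$u_0<\frac14$.

The fourth cumulant of $R$ is negative, so that $\E R^4\le3(W/12)^2$. From
$(y-s)_+\le27y^4/(256s^3)$ for $y\ge0$ we thus get
\begin{equation}\label{Tail}
 \frac1s\,\E(|R|-s)_+\,\le\,\Big(\frac{3W}{64s^2}\Big)^2\,\le\,u_0^4 .
\end{equation}
Further, $K:=V/(2s^2)=1+x^2+(W/2-1)/s^2$ satisfies
\[
 2K\,\le\,3-2x+3x^2\,\le\,3-6x^2\,\le\,3(1-x^2)^2 ,
\]
whence
\begin{equation}\label{K}
 \frac K{(1-x^2)^2}\,=\,K+\frac{K\,x^2(2-x^2)}{(1-x^2)^2}\,\le\,K+3x^2
 \,=\,1+\frac{W/2+4\delta^2-1}{s^2}\,\le\,1+\frac{32}3u_0^2 .
\end{equation}
Combining \eqref{Exact}, \eqref{Tail}, and \eqref{K}, we obtain
\[
 \frac3\pi\,\le\,\frac{c^2V}2\,\le\,
 \Big(1-\frac ms+u_0^4\Big)^2\Big(1+\frac{32}3u_0^2\Big)\,\le\,G(u)
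 \qquad\Big(u_0\le u\le\min\Big\{\frac ms,\frac14\Big\}\Big).
\]
If \eqref{Small} were false, the choice $u:=\max\{u_0,0.0265\}$ would
contradict \eqref{G}. This proves \eqref{Small}.

It remains to deduce that (i)--(iii) are false. As $\delta\le m$, inequality
\eqref{Small} gives $b/a>0.9735/1.0265>0.94$, which rules out (iii). For the
lengths $(a,a,2,2)$ it gives $a\ge19$, and then $a\ge20$ by \eqref{Table}.
Hence $V\ge804=134\,W$ and $\ell_3\le a/9$, as required.

For all other lengths, \eqref{Small} and Lemma \ref{L3} yield $s^2>66.7\,W$.
Since $W\ge3$, we get
\[
 V\,\ge\,2s^2+W-2\,>\,134.4\,W-2\,>\,134\,W-1 .
\]
Both $V$ and $W$ are integers, so (i) is false.

Finally, $m\ge\E|R|\ge\E|X_3|$ by Jensen's inequality, and $\E|X_3|$ equals
$\ell_3/4$ for even $\ell_3$ and $(\ell_3^2-1)/(4\ell_3)$ for odd $\ell_3$. If
$\ell_3\ne3$, then $m\ge0.24\,\ell_3$, and \eqref{Small} gives
$a\ge s>9\ell_3$. So let $\ell_3=3$. If $n\ge4$, then $W\ge11$, and hence
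$s^2>733$ and $a>27$. If $n=3$ and $\delta>0$, then $m\ge5/6$, and hence
$a>31$. If $n=3$ and $\delta=0$, then $m=2/3$, hence $a\ge26$, and $a\ge27$ by
\eqref{Table}. Thus (ii) is false in every case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\gamma$ denote the right-hand side of \eqref{Second}. We write
$c_{\ell,n}=I_1+I_2$, where $I_1$ and $I_2$ are now the contributions of
$[0,\pi/\ell]$ and $[\pi/\ell,\pi/2]$ to \eqref{Fourier}. Lemma \ref{L1} gives
$I_1<\gamma$. If $\ell=2$, then $I_2=0$. If $n$ is odd, then $I_2\le0$, as
observed by \citet{MR08}. Indeed, $\cos(\alpha t)/\sin^nt$, continued by zero
beyond $\pi/2$, is decreasing. So the intervals $[k\pi/\ell,(k+1)\pi/\ell]$
with $k\in\N$ contribute terms of alternating signs and decreasing moduli, the
first being $\le0$.

We may therefore assume that $n$ is even and that
$\varepsilon:=\ell^{-2}\le1/9$. Extracting the central coefficient of
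$(1-y^\ell)^n(1-y)^{-n}$ gives
\[
 c_{\ell,2}=\frac1\ell,\qquad c_{\ell,4}=\frac{2+\varepsilon}{3\ell},\qquad
 c_{\ell,6}=\frac{11+5\varepsilon+4\varepsilon^2}{20\,\ell}.
\]
Hence \eqref{Second} is false for $n=2$ and $n=4$ and true for $n=6$, since
\begin{align*}
 2.3-1.7\varepsilon&\,>\,2\,>\,6/\pi,\\
 (2+\varepsilon)^2(4.3-3.7\varepsilon)
 &\,=\,17.2+\varepsilon\,(2.4-10.5\varepsilon-3.7\varepsilon^2)
 \,>\,17.2\,>\,54/\pi,\\
 (11+5\varepsilon+4\varepsilon^2)^2(6.3-5.7\varepsilon)
 &\,\le\,762.3+3.3\varepsilon+84.9\varepsilon^2\,<\,763.8\,<\,2400/\pi .
\end{align*}

Now let $n\ge8$. In the notation of the proof of Lemma \ref{L1}, we have
\[
 z\,=\,\frac{5n}2\cdot\frac{\ell^2-1}{\ell^2+1}\,\in\,\Big[2n,\frac{5n}2\Big],
 \qquad
 \frac{\sigma_3}{z\rho^3}\,=\,\frac{10}7\Big(1-\frac{\ell^2}{(\ell^2+1)^2}\Big)
 \,\ge\,\frac{13}{10}.
\]
So \eqref{Pointwise} and \eqref{Beta}, with $\rho t^2$ as the new variable,
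yield $I_1\le\gamma\,\E\exp(-z\beta^3/10)$, where $\beta$ has the beta
distribution with parameters $\frac12$ and $z+1$. From
$\E\beta^k=\prod_{i=0}^{k-1}(i+\frac12)/(z+i+\frac32)$ we get
$\E\beta^3\ge\frac{15}8(z+\frac52)^{-3}$ and
$\E\beta^6\le87z^{-3}\,\E\beta^3$. Using $\ee^{-y}\le1-y+y^2/2$ for $y\ge0$,
and then $16\le z\le5n/2$, we arrive at
\[
 1-\frac{I_1}\gamma\,\ge\,\frac z{10}\Big(1-\frac{87}{20z^2}\Big)\E\beta^3
 \,\ge\,\frac{0.18\,z}{(z+\frac52)^3}\,\ge\,\frac{0.0288\,n}{(n+1)^3}
 \,\ge\,\frac{0.02}{n^2}.
\]
On the other hand, Lemma \ref{L2} gives
\[
 \frac{I_2}\gamma\,\le\,\sqrt{\frac{\pi(n+1)}6}\cdot0.6\,\frac{3^{4-n}}{\pi^4}
 \,\le\,\frac{0.011}{n^2},
\]
where the last inequality holds for $n=8$ and persists because
$n^2\sqrt{n+1}\,3^{-n}$ decreases for $n\ge8$. Thus $I_1+I_2<\gamma$.
\end{proof}

\end{document}
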